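\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{Beyond Case Analysis: Comparing LLM Aggregation Rules\\ by Centering the Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several large language models (LLMs) answer the same questions, the correlations among their answers can guide aggregation without any labels. Ai, Pan, Simchi-Levi, Tambe and Xu proved that Inverse Surprising Popularity (ISP) gives the true label at least as much expected advantage as majority voting (MV), that MV gives at least as much as Surprising Popularity (SP), and that both gaps have closed forms. We give a short proof of this theorem, including both formulas, for any number of agents and labels. After the votes are centered, one use of the tower property compares all three rules at once. The proof also shows that SP and ISP are weighted votes, and it yields exact gaps without conditional independence.
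\end{abstract}

\section{Introduction}\label{sec:intro}
Majority voting is the default way to combine the answers of several LLMs, although it ignores how those answers relate to one another. \citet{ai} study rules that use \emph{second-order information}, the conditional law of one agent's answer given another's. Their central result, Theorem~4.1, places MV between an adaptation of the SP rule of \citet{prelec} and their own counterfactual rule, ISP.

The only proof we know is the original one. It writes the conditional probabilities of matching and non-matching answers as polynomials in the accuracies. It then splits on whether the conditioning agent is right and, for ISP, on whether the counterfactual answer is right. This leaves two cubic expressions, which are simplified separately. Both turn out to factor, and they differ by exactly a factor of $K-1$. These coincidences prompt a question:
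\begin{center}
\emph{Can both gaps be read off from a single identity that is already in factored form?}
\end{center}

\textbf{Overview of Results.} They can. Subtract $1/K$ from the indicator of each vote, where $K$ is the number of labels. Conditioning between the truth and an agent, in either direction, then multiplies this centered vote by a scalar. Passing to the counterfactual answers multiplies it by $-1/(K-1)$. The theorem, restated as Theorem~\ref{thm:main}, follows by multiplying these scalars. The whole proof is in Appendix~\ref{app:main}. It needs no auxiliary lemma and no polynomial expansion, and it never asks which agents are right.

The remaining results are supplements on which that proof does not depend. We identify the weights that SP and ISP implicitly assign (Corollary~\ref{cor:weights}), give the finite-sample comparison with explicit constants (Theorem~\ref{thm:sample}), and remove conditional independence (Theorem~\ref{thm:ext}).

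\textbf{Additional Discussions on Related Works.} Our ingredients are classical. That chance-corrected agreement is a product of two skills is known in \emph{cultural consensus theory} \citep{romney} and in \emph{crowdsourcing} \citep{parisi,ma}. Centering is the usual way to diagonalize a \emph{noise operator} \citep{odonnell}. Our contribution is to apply these ideas to SP and ISP. Appendix~\ref{app:related} gives details, and also covers the first-order optimality theorem of \citet{ai}.

\section{Model}\label{sec:model}
We work in the model of \citet{ai}. There are $N\ge2$ agents and a set $S$ of $K\ge2$ labels. A random question has true label $S^*$, and agent $i$ answers $A_i$ with accuracy $x_i=\PP(A_i=S^*)$.

The labels are shuffled by an independent uniform permutation, so the law of $(S^*,A_1,\dots,A_N)$ is invariant under relabeling. Hence $S^*$ and every $A_i$ are uniform, and $\PP(A_i=s\mid S^*=a)$ depends only on whether $s=a$. That is,
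\begin{equation}\label{eq:model}
\PP(A_i=s\mid S^*=a)=
\begin{cases}
x_i,& s=a,\\
(1-x_i)/(K-1),& s\ne a.
\end{cases}
\end{equation}
The next assumption is in force until Appendix~\ref{app:ext} removes it.

\begin{assumption}[Conditional independence]\label{ass:ci}
The answers $A_1,\dots,A_N$ are independent given $S^*$.
\end{assumption}

We fix a label $s^*$ and write $\E^*$ for expectation given $S^*=s^*$. The symbol $\sum_{i\ne j}$ denotes a sum over all $N(N-1)$ ordered pairs of distinct agents.

\section{Centering Second-order Information}\label{sec:second}

\subsection{Three Aggregation Rules}
Let $n(s)=\sum_i\ind\{A_i=s\}$. Each rule returns a label that maximizes its \emph{advantage}, which is the vote count minus a baseline:
\begin{align*}
\Adv_{MV}(s)&=n(s)-\frac NK,\\
\Adv_{SP}(s)&=n(s)-\frac1{N-1}\sum_{i\ne j}p_{ij}(s\mid A_j),\\
\Adv_{ISP}(s)&=n(s)-\frac1{N-1}\sum_{i\ne j}\frac1{K-1}\sum_{a\ne A_j}p_{ij}(s\mid a).
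\end{align*}
Here $p_{ij}(s\mid a)=\PP(A_i=s\mid A_j=a)$ is the second-order information. SP evaluates it at the answer that agent $j$ gave, and ISP averages it over the answers that agent $j$ did not give.

\subsection{From Baselines to Centered Votes}
Define the \emph{centered vote} for $s$ and the \emph{skill} of agent $i$ by
\begin{equation}\label{eq:def}
v_s(a)=\ind\{a=s\}-\frac1K,\qquad \lambda_i=\frac{Kx_i-1}{K-1}.
\end{equation}
For intuition, suppose $x_i\ge1/K$. Agent $i$ then behaves as if it copied the truth with probability $\lambda_i$ and guessed uniformly otherwise. The SP baseline involves three such steps: from the truth to $A_j$, back to the truth as inferred from $A_j$, and on to the predicted $A_i$. A uniform guess has centered vote zero on average, so a fraction $\lambda_j\cdot\lambda_j\cdot\lambda_i$ of the signal survives. This is the product that appears in the theorem.

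\begin{theorem}[Theorem 4.1 of \citealp{ai}]\label{thm:main}
Under Assumption~\ref{ass:ci},
\[
\E^*[\Adv_{MV}(s^*)-\Adv_{SP}(s^*)]=\Delta,\qquad
\E^*[\Adv_{ISP}(s^*)-\Adv_{MV}(s^*)]=\frac{\Delta}{K-1},
\]
where
\[
\Delta=\frac{\sum_{i\ne j}(Kx_i-1)(Kx_j-1)^2}{(N-1)K(K-1)^2}.
\]
In particular, if every $x_i\ge1/K$, then
$\E^*[\Adv_{ISP}(s^*)]\ge\E^*[\Adv_{MV}(s^*)]\ge\E^*[\Adv_{SP}(s^*)]$.
\end{theorem}

The condition $x_i\ge1/K$ is a standing assumption of the original theorem. Our proof takes the expectation $\E^*$ only in its last line, so it also describes the rules on each individual question.

\begin{corollary}\label{cor:weights}
Under Assumption~\ref{ass:ci}, let $r_j=\frac{\lambda_j}{N-1}\sum_{i:\,i\ne j}\lambda_i$. Then SP is the weighted vote with weights $1-r_j$, and ISP is the weighted vote with weights $1+r_j/(K-1)$. If every $x_i\ge1/K$, then $x_j\ge x_k$ implies $r_j\ge r_k$.
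\end{corollary}

Thus ISP shifts weight toward the more accurate agents, and SP shifts it away from them.

\begin{example}
In Example~1 of \citet{ai}, $K=2$ and the accuracies are $(1,1,\frac12,\frac12)$. The SP weights are $(\frac23,\frac23,1,1)$ and the ISP weights are $(\frac43,\frac43,1,1)$. When both guessers are wrong, they win under SP, tie under MV and lose under ISP. Otherwise all three rules are correct. With uniform tie-breaking, this recovers the accuracies $\frac34$, $\frac78$ and $1$ found there.
\end{example}

The corollary also shows that advantage should be distinguished from accuracy. If all agents have the same accuracy in $(1/K,1)$, then $\Delta>0$, yet each rule has equal positive weights and so agrees with MV.

\subsection{Estimated Second-order Information}
Given $M$ i.i.d.\ questions, let $\widehat{\Adv}_{ISP}$ be the ISP advantage computed from
\[
\widehat p_{ij}(s\mid a)=\frac{\#\{A_i=s,\,A_j=a\}}{\#\{A_j=a\}},
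\]
with the value $1/K$ when the denominator is zero. The next statement is Theorem~4.2 of \citet{ai} with explicit constants and no logarithmic factor in $M$.

\begin{theorem}\label{thm:sample}
For $\delta\in(0,1)$, put $u=\sqrt{\frac M2\log\frac{2N^2K^2}{\delta}}$ and $\varepsilon=\frac{2K(u+1)}{M}$. Under Assumption~\ref{ass:ci}, with probability at least $1-\delta$, all $M$ questions simultaneously satisfy
\[
\E^*[\widehat{\Adv}_{ISP}(s^*)-\Adv_{MV}(s^*)]\ge\frac{\Delta}{K-1}-N\varepsilon.
\]
Here $\E^*$ averages over the answers to the question at hand, including their effect on $\widehat p$, while the other questions are held fixed.
\end{theorem}

\section{Conclusion and Discussion}
In centered coordinates, SP subtracts a skill-weighted vote from MV, and ISP adds $1/(K-1)$ times the same vote. This accounts for the signs of the two gaps, their product form and their ratio.

Two questions lie outside this argument. Under what conditions is ISP at least as accurate as MV? What replaces the single skill $\lambda_i$ when position bias destroys invariance under relabeling?

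\appendix

\section{Omitted Details in Section~\ref{sec:intro}}
\subsection{Related Works}\label{app:related}

\paragraph{Skills and agreement.}
The copy-or-guess reading of \eqref{eq:model} and the product formula for agreement appear in \citet{romney}. The same rank-one structure is Lemma~1 of \citet{parisi} for two labels and Lemma~7 of \citet{ma} for $K$ labels. Our identity \eqref{eq:pair} is a form of that formula. \citet{ma} obtain it by expanding and refactoring the agreement probability. We use the standard fact that symmetric noise acts as a scalar on mean-zero functions \citep[Chapter~8]{odonnell}, and verify it directly. None of these works treats SP or ISP, and we have not seen identity \eqref{eq:key} or Corollary~\ref{cor:weights} stated elsewhere.

\paragraph{Weighted voting.}
The first-order result of \citet[Theorem~3.1]{ai} says that voting with weights $w_i=\log\frac{(K-1)x_i}{1-x_i}$ is Bayes optimal. It appears earlier in \citet{nitzan} for $K=2$ and in \citet[Corollary~9]{liyu} for general $K$. Its known proof is already one line, and we claim no improvement on it: the prior is uniform and, for accuracies in $(0,1)$, the likelihood of $s$ is $\exp(\sum_iw_i\ind\{A_i=s\})\prod_i\frac{1-x_i}{K-1}$. \citet{liyu} also compute the expected score gap of an arbitrary weighted vote, which parallels the last line of our main proof.

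\section{Extension: Dependent Agents}\label{app:ext}
Conditional independence serves only to factor one coefficient. In general that coefficient is the chance-corrected agreement of \citet{bennett},
\[
\rho_{ij}=\frac{K\,\PP(A_i=A_j)-1}{K-1}.
\]

\begin{theorem}\label{thm:ext}
For any law of $(S^*,A_1,\dots,A_N)$ that is invariant under relabeling, the two gap formulas of Theorem~\ref{thm:main} hold with
\[
\Delta=\frac1{N-1}\sum_{i\ne j}\rho_{ij}\Bigl(x_j-\frac1K\Bigr).
\]
Moreover, $\Delta\ge0$ for every mixture of such laws in which each component satisfies Assumption~\ref{ass:ci} and has all accuracies at least $1/K$.
\end{theorem}

The difficulty model of \citet{ai} is such a mixture. It draws $\alpha>0$ from an arbitrary distribution and gives agent $i$ accuracy $e^{\alpha\beta_i}/(K-1+e^{\alpha\beta_i})\ge1/K$, where $\beta_i>0$. Theorem~\ref{thm:ext} therefore contains their Theorem~C.3, which they prove by a separate differentiation argument, and adds the exact gaps. Its proof is in Appendix~\ref{app:extproof}.

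\section{Omitted Details in Section~\ref{sec:second}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
In the notation \eqref{eq:def}, the right side of \eqref{eq:model} is $\frac1K+\lambda_iv_s(a)$. This is symmetric in $s$ and $a$, and both $S^*$ and $A_i$ are uniform, so by Bayes' rule it also equals $\PP(S^*=s\mid A_i=a)$. Subtracting $1/K$ gives
\[
\E[v_s(A_i)\mid S^*]=\lambda_iv_s(S^*),\qquad
\E[v_s(S^*)\mid A_i]=\lambda_iv_s(A_i).
\]
By Assumption~\ref{ass:ci}, the first identity is unchanged if we also condition on $A_j$ for $j\ne i$. The tower property then yields
\begin{equation}\label{eq:pair}
p_{ij}(s\mid a)-\frac1K
=\E[v_s(A_i)\mid A_j=a]
=\lambda_i\,\E[v_s(S^*)\mid A_j=a]
=\lambda_i\lambda_j\,v_s(a).
\end{equation}
SP uses \eqref{eq:pair} at $a=A_j$. ISP averages it over $a\ne A_j$, which turns $v_s(a)$ into $-v_s(A_j)/(K-1)$ because $\sum_av_s(a)=0$. Sum over the $N(N-1)$ pairs and divide by $N-1$. The terms $1/K$ add up to the MV baseline $N/K$, so
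\begin{equation}\label{eq:key}
\Adv_{MV}(s)-\Adv_{SP}(s)
=\frac1{N-1}\sum_{i\ne j}\lambda_i\lambda_j\,v_s(A_j)
=(K-1)\bigl(\Adv_{ISP}(s)-\Adv_{MV}(s)\bigr).
\end{equation}
Take $s=s^*$. Since $\E^*[v_{s^*}(A_j)]=(Kx_j-1)/K$, the middle expression has expectation $\Delta$, which is nonnegative when every $x_i\ge1/K$. \qed

\subsection{Proof of Corollary~\ref{cor:weights}}
We have $\Adv_{MV}(s)=\sum_jv_s(A_j)$, and the middle expression in \eqref{eq:key} is $\sum_jr_jv_s(A_j)$. Hence
\[
\Adv_{SP}(s)=\sum_j(1-r_j)\,v_s(A_j),\qquad
\Adv_{ISP}(s)=\sum_j\Bigl(1+\frac{r_j}{K-1}\Bigr)v_s(A_j).
\]
Replacing $v_s(A_j)$ by $\ind\{A_j=s\}$ shifts each sum by an amount independent of $s$, so the maximizers do not change. The last claim follows from $(N-1)(r_j-r_k)=(\lambda_j-\lambda_k)\sum_{i\notin\{j,k\}}\lambda_i$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}
As in \citet{ai}, we combine concentration with the small influence of any one question. We use the inequality of \citet{hoeffding}: a sum of $M$ independent variables, each confined to an interval of length one, differs from its mean by more than $u$ with probability at most $2e^{-2u^2/M}$. For our $u$, this bound is $\delta/(N^2K^2)$.

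For $i\ne j$ and labels $s,a$, write $p=p_{ij}(s\mid a)$ and
\[
D=\#\{A_j=a\},\qquad Z=\#\{A_i=s,\,A_j=a\}-pD.
\]
These are sums of $M$ independent terms lying in $[0,1]$ and $[-p,1-p]$ respectively, and $\E D=M/K$, $\E Z=0$. There are $NK+N(N-1)K^2\le N^2K^2$ such sums. With probability at least $1-\delta$, all of them are therefore within $u$ of their means.

On this event, replace the answers to any one question by arbitrary answers. Each sum moves by at most one, so $|Z|\le u+1$ and $D\ge M/K-(u+1)$. If $\varepsilon\le1$, then $D\ge M/(2K)$ and $|\widehat p-p|=|Z|/D\le\varepsilon$. If $\varepsilon>1$, then $|\widehat p-p|\le\varepsilon$ trivially. The ISP baseline combines these probabilities with nonnegative coefficients of total $N$. Thus $|\widehat{\Adv}_{ISP}(s^*)-\Adv_{ISP}(s^*)|\le N\varepsilon$, whatever the answers to that question are. Apply $\E^*$ and Theorem~\ref{thm:main}. \qed

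\section{Omitted Details in Appendix~\ref{app:ext}}
\subsection{Proof of Theorem~\ref{thm:ext}}\label{app:extproof}
By invariance, $p_{ij}(s\mid a)$ equals $\PP(A_i=A_j)$ when $s=a$, and the remaining mass is spread equally over the other labels. Equivalently,
\[
p_{ij}(s\mid a)-\frac1K=\rho_{ij}\,v_s(a).
\]
This is \eqref{eq:pair} with $\rho_{ij}$ in place of $\lambda_i\lambda_j$. The part of Appendix~\ref{app:main} after \eqref{eq:pair} does not use Assumption~\ref{ass:ci}, so it gives both gap formulas.

In each component of a mixture as in the statement, $x_j\ge1/K$, and \eqref{eq:pair} shows that $\rho_{ij}=\lambda_i\lambda_j\ge0$. Both $x_j$ and $\rho_{ij}$ are affine in the law, so these inequalities pass to the mixture. Hence $\Delta\ge0$. \qed

\end{document}
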